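# Rational Constraint Dissolving for General Orthogonality: Exactly When the Penalty Threshold Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Xiao and Tang treat the constraint $X^\top\phi(X)=I_p$ with a cubic constraint dissolving mapping. It reduces infeasibility quadratically, and its penalty function is exact on a fixed neighborhood once the penalty parameter exceeds a threshold that grows with the objective. For every feasible constraint satisfying their assumptions, we determine whether a rational mapping can restore feasibility in one step, and we show that this is equivalent to removing the threshold. It is possible on the symplectic Stiefel manifold and impossible on the Stiefel manifold. For $X^\top HX=J$ with $H,J$ real, symmetric and nonsingular, it is possible exactly when $J$ is definite and at most half of the eigenvalues of $H$ have the sign of $J$. In all positive cases, we construct a penalty function on a dense open set that is exact for every positive parameter. For $n\ge2p$ and $H,J$ of signature zero, exactly $p/2$ square roots are needed for one-step feasibility, if the radicands depend on $X$ only through $X^\top HX$.

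## 1. Introduction

We study the problem
$$\min_{X\in\mathcal F} f(X)\quad\text{s.t.}\quad C(X):=X^\top\phi(X)-I_p=0,\tag{GOOCP}$$
where $\mathcal F\subseteq\mathbb R^{n\times p}$ is a subspace and $\phi:\mathcal F\to\mathcal F$ is linear. The feasible set $\mathcal M$ is assumed nonempty. The following conditions of Zhang, Liu, Xiao and Tang [1] hold throughout.

**Assumption 1.1.** Put $\mathcal G=\operatorname{span}\{X_1^\top X_2:X_1,X_2\in\mathcal F\}$.

1. $\mathcal F\mathcal G\subseteq\mathcal F$.
2. $\phi$ is injective and self-adjoint.
3. Some linear $\psi:\mathcal G\to\mathcal G$ satisfies $\phi(XT)=\phi(X)\psi(T)$ and $\psi(\phi(X)^\top X)=X^\top\phi(X)$ for all $X\in\mathcal F$, $T\in\mathcal G$.

The method of [1] minimizes
$$h(X)=f(\mathcal A(X))+\frac\beta2\|C(X)\|^2\tag{CDF}$$
with $\mathcal A(X)=\frac32X-\frac12X\phi(X)^\top X$. This mapping satisfies $\|C(\mathcal A(X))\|=O(\|C(X)\|^2)$ [1, Theorem 3.2], so feasibility is recovered by iterating it. Stationary points of $h$ are feasible in a neighborhood independent of $f$, provided that $\beta$ exceeds a threshold growing linearly with $\|\nabla f\|$ [1, Theorem 3.3].

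The strongest possible improvement would be $C\circ\mathcal A\equiv0$ and no threshold. We ask when it can be achieved with arithmetic operations and linear solves, in any finite number. Table 1 gives the answer for the examples of [1].

| Manifold | Does such a rational mapping exist? |
|---|---|
| Stiefel, generalized Stiefel, tensor Stiefel | never |
| Symplectic Stiefel | always |
| Hyperbolic, $X^\top HX=I_p$ | exactly when $a\le b$ |
| Indefinite Stiefel, $X^\top HX=J$ | exactly when $J\succ0$, $a\le b$, or $J\prec0$, $b\le a$ |

*Table 1. Here $H$ has $a$ positive and $b$ negative eigenvalues.*

### 1.1. Related Works

Constraint dissolving was introduced in [2] and developed for generalized Stiefel manifolds in [3]. Exact feasibility is usually restored by polar or QR-type factorizations, which take square roots; see [4, 5] for the indefinite case. The symplectic case uses the SR decomposition [6], and our mapping for that case is this known factorization with a rational normalization.

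Ablin and Peyré [7] showed that the orthogonal group has no polynomial retraction. Division changes the question. By Banecki's theorem [8], a nonsingular rational variety admits a rational retraction from the ambient space that is regular near any one prescribed point. An obstruction for such varieties must therefore be global. To our knowledge, the global question for (GOOCP) has not been settled before.

Our tools are classical: Hermitian forms and corrections along isotropic subspaces [9], the mod 2 fundamental class of Borel and Haefliger [10, 11], and cycles on quadrics [12].

### 1.2. Contributions

We decompose every constraint satisfying Assumption 1.1 into standard factors. Theorem 4.2 then characterizes, in terms of these factors, when a rational mapping can remove the threshold. The positive half is explicit and gives equivalence on a dense open set. The negative half covers rational mappings of every degree, with no equivariance assumption, and allows denominators to vanish on $\mathcal M$ as long as the mapping stays continuous. For two families of tall matrices, Theorem 4.3 bounds the number of square roots of Gram-matrix data needed instead, and is sharp for one of them.

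### 1.3. Organization

Section 2 gives the definitions and the decomposition. Section 3 contains the constructions, and Section 4 proves the lower bounds.

## 2. Preliminaries

### 2.1. Notations and terminologies

The norm is the Frobenius norm, $\mathbb H$ denotes the quaternions, and $^*$ is the conjugate transpose. Scalars act on vectors from the right. Dimensions are real unless stated otherwise.

**Definition 1.** A *rational mapping for $\mathcal M$* is a continuous mapping $\mathcal A$ from an open neighborhood of $\mathcal M$ in $\mathcal F$ to $\mathcal F$ such that:

- $\mathcal A(X)=X$ on $\mathcal M$;
- for some polynomial mapping $P$ and real polynomial $q\not\equiv0$, we have $\mathcal A=P/q$ wherever $q\ne0$.

It is *exact* if $C\circ\mathcal A\equiv0$.

Every rational constraint dissolving mapping is of this kind. If $C\circ\mathcal A$ vanishes on a nonempty open set, then $C(P/q)$ is the zero rational function, so $\mathcal A$ is exact.

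### 2.2. Structure of $\mathcal M$

A *standard factor* of type I–IV is a constraint $X^\dagger HX=J$ on $X\in\mathbb D^{n\times p}$, with data as in Table 2. In each case $H^\dagger=\epsilon H$ and $J^\dagger=\epsilon J$ for a sign $\epsilon$. A standard factor of type V is the constraint $YX=I_p$ on $\mathbb D^{n\times p}\times\mathbb D^{p\times n}$. Within a factor, $n$ and $p$ denote its own sizes.

| Type | $\mathbb D$ | $\dagger$ | $H$; $J$ | Called *unobstructed* when |
|---|---|---|---|---|
| I | $\mathbb R,\mathbb C,\mathbb H$ | $*$ | $\operatorname{diag}(I_a,-I_b)$; $\operatorname{diag}(I_{p_+},-I_{p_-})$ | $p_-=0$, $a\le b$, or $p_+=0$, $b\le a$ |
| II | $\mathbb C$ | $\top$ | $I_n$; $I_p$ | $p=1$ and $n$ is even |
| III | $\mathbb H$ | $*$ | $\mathrm iI_n$; $\mathrm iI_p$ | $p=1$ and $n$ is even |
| IV | $\mathbb R,\mathbb C$ | $\top$ | both of the form $\operatorname{diag}(J_2,\dots,J_2)$ | always |
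| V | $\mathbb R,\mathbb C,\mathbb H$ | | | always |

*Table 2. Standard factors, with $J_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.*

**Proposition 2.1.** After a real linear change of variables, $\mathcal M$ is a product of standard factors, and $C$ is an injective linear function of their residuals.

*Proof.* The space $\mathcal G$ is closed under products and transposition, and it contains $I_p$ because $\mathcal M\neq\emptyset$. Hence it is a semisimple algebra, and $\operatorname{tr}(TT')$ is a nondegenerate form on it.

Fix $X_0\in\mathcal M$. Both $X_0$ and $\phi(X_0)$ have full column rank. The identity $\phi(X_0T)=\phi(X_0)\psi(T)$ and Assumption 1.1 therefore show that $\psi$ is injective, unital and multiplicative. Thus $\tau(T)=\psi(T)^\top$ is an anti-automorphism of $\mathcal G$. The form $\omega(X,Y)=\phi(X)^\top Y$ satisfies
$$\omega(XT,YT')=\tau(T)\,\omega(X,Y)\,T',$$
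and its trace is symmetric and nondegenerate.

Taking $X=Y=X_0$ gives $\operatorname{tr}(\tau(T)T')=\operatorname{tr}(\tau(T')T)$. With $T'=I_p$ we see that $\tau$ preserves traces, so the left side also equals $\operatorname{tr}(\tau(T')\tau^2(T))$. Hence $\tau^2=\mathrm{id}$. Moreover,
$$\operatorname{tr}(\omega(X,Y)T)=\operatorname{tr}\omega(YT,X)=\operatorname{tr}\big(\tau(\omega(Y,X))T\big),$$
so $\omega(X,Y)=\tau(\omega(Y,X))$. Thus $\omega$ is a nondegenerate Hermitian form over $(\mathcal G,\tau)$, and $C(X)^\top=\omega(X,X)-I_p$.

We now apply the classification of such forms [9, Chapters 7, 8 and 10]. The module $\mathcal F$ splits orthogonally according to the orbits of $\tau$ on the simple factors of $\mathcal G$. A pair of exchanged factors gives two dual modules, which is type V. On an invariant factor $\mathbb D^{p\times p}$, the module is $\mathbb D^{n\times p}$, and
$$\tau(T)=J^{-1}T^\dagger J,\qquad \omega(X,Y)=J^{-1}X^\dagger HY,$$
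where $H,J$ are nonsingular and $\epsilon$-Hermitian. Their normal forms under congruence and scaling are types I–IV. ∎

## 3. Construction of a threshold-free penalty function

### 3.1. Constraint dissolving mapping

**Theorem 3.1.** Suppose that every factor of $\mathcal M$ is unobstructed. Then there is an exact rational mapping $\mathcal A$, smooth on a Zariski open set $U\supseteq\mathcal M$, such that
$$(\mathcal A,C):U\to\mathcal M\times V$$
is a diffeomorphism. Here $V$ is an open neighborhood of $0$ in a subspace of $\mathbb R^{p\times p}$.

*Proof.* By Proposition 2.1, it suffices to treat one factor, with $C$ denoting its residual.

*Types I–III.* In type I, we may change the signs of $H$ and $J$ and assume that $p_-=0$ and $a\le b$. Let $E=[I_a;I_a;0]\in\mathbb D^{n\times a}$. In types II and III, let $E$ have the $n/2$ columns $e_{2m}+e_{2m-1}\kappa$, where $\kappa=\mathrm i$ in type II and $\kappa=\mathrm j$ in type III. In every case $E^\dagger HE=0$.

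Put $B(X)=E^\dagger HX$, and let $U$ be the set where $B(X)$ has full column rank. To see that $\mathcal M\subseteq U$, suppose that $X\in\mathcal M$ and $B(X)c=0$. Then $Xc$ is $H$-orthogonal to the range of $E$.

- In type I, the form is negative semidefinite on that orthogonal space. Since $(Xc)^*H(Xc)=c^*c$, we get $c=0$.
- In types II and III, the orthogonal space is the range of $E$ itself. Hence $c^\dagger Jc=0$, and $c=0$ because $p=1$.

With $B^+=(B^*B)^{-1}B^*$, define
$$\mathcal A(X)=X-\tfrac12E\,\big(C(X)B(X)^+\big)^\dagger.\tag{1}$$
For every $\Delta$, we have $B(X+E\Delta)=B(X)$ and
$$C(X+E\Delta)=C(X)+\Delta^\dagger B(X)+\epsilon\big(\Delta^\dagger B(X)\big)^\dagger.\tag{2}$$
In (1), $\Delta^\dagger B(X)=-C(X)/2$. Since $C^\dagger=\epsilon C$, this gives $C(\mathcal A(X))=0$. By (2), the inverse of $(\mathcal A,C)$ is
$$(Y,T)\mapsto Y+\tfrac12E\big(TB(Y)^+\big)^\dagger,$$
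where $T$ ranges over all $\epsilon$-Hermitian matrices.

*Type IV.* Let $U$ be the set where all leading principal minors of even order of $S=X^\top HX$ are nonzero. Elimination with $2\times2$ pivots gives
$$S=N^\top\operatorname{diag}(s_1J_2,\dots,s_{p/2}J_2)\,N,$$
where $N$ is block unit upper triangular, and $N$ and $s_j\neq0$ are rational in $S$. Put $R(S)=\operatorname{diag}(s_1,1,\dots,s_{p/2},1)N$. Then $S=R(S)^\top JR(S)$ and $R(J)=I$. Take $\mathcal A(X)=XR(S)^{-1}$. The inverse of $(\mathcal A,C)$ is $(Y,T)\mapsto YR(J+T)$.

*Type V.* Where $YX$ is invertible, take $\mathcal A(X,Y)=(X(YX)^{-1},Y)$. The inverse of $(\mathcal A,C)$ is $((X,Y),T)\mapsto(X(I+T),Y)$. ∎

For the hyperbolic manifold in normal form, split $X=[X_1;X_2;X_3]$ so that $X_1$ and $X_2$ have $a$ rows each. Then $B=X_1-X_2$, and (1) subtracts $\frac12B(B^\top B)^{-1}C(X)$ from both $X_1$ and $X_2$. This takes $O(np^2)$ operations, the same order as the cubic mapping.

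### 3.2. Constraint dissolving function

**Theorem 3.2.** Let $\mathcal A$ and $U$ be as in Theorem 3.1. For every $f\in C^2$ and every $\beta>0$, the function $h$ on $U$ and (GOOCP) have the same first-order stationary points, second-order stationary points, local minimizers and global minimizers.

*Proof.* In the coordinates $(Y,T)=(\mathcal A(X),C(X))$, the function is $f(Y)+\frac\beta2\|T\|^2$ on $\mathcal M\times V$. It is stationary exactly when $\operatorname{grad}f(Y)=0$ and $T=0$, and then $X=Y$. Its Hessian there is $\operatorname{hess}f(Y)\oplus\beta I$. The statements on minimizers follow from the same separated form. ∎

## 4. Lower bounds for solving (GOOCP)

### 4.1. Stationarity at infeasible points

We first show that an inexact mapping forces a threshold that is linear in the scale of the objective. As in [1], the neighborhood is fixed before $f$ is chosen.

**Proposition 4.1.** Let $\mathcal A$ be a rational mapping for $\mathcal M$ that is not exact, and let $\Omega$ be a neighborhood of some $X_0\in\mathcal M$. Then there are $\widehat X\in\mathcal F$ and $\gamma>0$ with the following property. If $f(X)=\lambda\|X-\widehat X\|^2$ and $0<\beta\le\gamma\lambda$, then $h$ has an infeasible local minimizer in $\Omega$.

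*Proof.* Take a closed ball $\mathcal B$ about $X_0$, contained in $\Omega$ and in the domain of $\mathcal A$. The continuous function $\|\mathcal A(Y)-X_0\|+\|C(Y)\|$ vanishes only at $X_0$. It is therefore at least $3\delta$ on $\partial\mathcal B$, for some $\delta>0$.

Since $C\circ\mathcal A$ vanishes on no open set, there is $Y_0\in\mathcal B$ with
$$\widehat X:=\mathcal A(Y_0)\notin\mathcal M,\qquad\|\widehat X-X_0\|<\delta,\qquad\|C(Y_0)\|<\delta.$$
Put $\eta=\min\{\delta,\operatorname{dist}(\widehat X,\mathcal M)\}$ and $\gamma=2\eta^2/\delta^2$.

A minimizer $Y$ of $h$ over $\mathcal B$ satisfies $h(Y)\le h(Y_0)<\beta\delta^2/2$. Hence $\|C(Y)\|<\delta$ and $\|\mathcal A(Y)-\widehat X\|<\eta$. These inequalities exclude $Y\in\partial\mathcal B$, so $Y$ is a local minimizer. They also give $\mathcal A(Y)\notin\mathcal M$, so $Y\notin\mathcal M$. ∎

### 4.2. Nonexistence of exact rational mappings

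We use the following consequence of the existence of mod 2 fundamental classes [10], [11, Chapter 11].

**(P)** Let $k\ge1$, and let $Z\subset\mathbb R^N$ be an algebraic set of dimension at most $N-k$. Suppose that a smooth map from a closed $k$-manifold to $\mathbb R^N$ meets $Z$ only where $Z$ is locally an $(N-k)$-dimensional submanifold, and does so transversally. Then the preimage of $Z$ has even cardinality.

Indeed, $Z$ is a locally finite mod 2 cycle, while $H_k(\mathbb R^N;\mathbb Z/2)=0$.

Fix a factor of type I–III, and write $X^{(1)}\in\mathbb D^{n\times p}$ for the corresponding component of $X\in\mathcal F$. For nonzero $c\in\mathbb D^p$, put
$$Q=\{z\in\mathbb D^n\setminus\{0\}:z^\dagger Hz=c^\dagger Jc\}.$$
Then $X^{(1)}c\in Q$ for $X\in\mathcal M$. With $d=\dim_{\mathbb R}\mathbb D$, the manifold $Q$ has dimension $dn-1$ in type I and $dn-1-d/2$ in types II and III. By Witt's theorem, the isometry group $\Gamma$ of $H$ acts transitively on $Q$.

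**Lemma 4.1.** Let $L\subset Q\cup\{0\}$ be a real affine subspace with $k=\dim Q-\dim L\ge1$. Let $\Sigma$ be a closed $k$-manifold and $\iota:\Sigma\to\mathcal M$ a smooth map. Suppose that $\sigma\mapsto\iota(\sigma)^{(1)}c$ is transversal to $L$ in $Q$ and meets $L$ for exactly one $\sigma$. Then $\mathcal M$ has no exact rational mapping.

*Proof.* Suppose that $\mathcal A=P/q$ is exact. Put $N=\dim\mathcal F$ and $U=\{q\neq0\}$. The quotient $P/q$ maps all of $U$ into $\mathcal M$.

Let $O$ be a finite union of open balls that contains $\iota(\Sigma)$ and lies in the domain of $\mathcal A$. Then $\alpha(X)=\mathcal A(X)^{(1)}c$ defines a continuous map $O\cup U\to Q$. It is semialgebraic, since its graph is the relative closure of its graph over $U$. For $g\in\Gamma$, put
$$Z_g=\{X\in U:g\alpha(X)\in L\},\qquad Z'_g=\{X\in O\setminus U:g\alpha(X)\in L\}.$$

Each orbit map $\Gamma\to Q$ is a submersion. By parametric transversality, $g\alpha|_U$ is transversal to $L$ for almost every $g$. Also, the semialgebraic set $\{(X,g):X\in Z'_g\}$ has dimension at most $(N-1)+\dim\Gamma-k$. Hence $\dim Z'_g<N-k$ for almost every $g$. Fix $g$ with both properties in the identity component of $\Gamma$.

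The set $Z_g$ is a submanifold of codimension $k$, and it is Zariski closed in $U$. Its Zariski closure $Z$ in $\mathcal F$ therefore satisfies $Z\cap U=Z_g$ and $\dim Z\le N-k$. No irreducible component of $Z$ lies in $\{q=0\}$, so $\dim(Z\setminus U)<N-k$.

For almost every small $v\in\mathcal F$, the translate $\iota+v$ avoids $Z'_g\cup(Z\setminus U)$ and is transversal to $Z_g$. Consider the continuous map
$$\sigma\mapsto g\,\alpha(\iota(\sigma)+v).$$
Its preimage of $L$ is $(\iota+v)^{-1}(Z)$, and near that preimage it is smooth and transversal to $L$. By (P), the preimage has even cardinality.

Moving $v$ to $0$ and $g$ to the identity deforms this map within $Q$ to $\sigma\mapsto\iota(\sigma)^{(1)}c$. Since $L\cap Q$ is closed in $Q$, the mod 2 intersection number is preserved. The preimage therefore has odd cardinality, a contradiction. ∎

**Theorem 4.1.** If some factor of $\mathcal M$ is not unobstructed, then $\mathcal M$ has no exact rational mapping.

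*Proof.* Work in that factor, keeping the other components of $\iota$ constant and feasible.

In type I, put $K=\mathbb D$, and denote the positive and negative coordinate vectors by $e_m$ and $e'_m$. Let $X_0=[e_1,\dots,e_{p_+},e'_1,\dots,e'_{p_-}]$. In types II and III, put $(K,\kappa)=(\mathbb R,\mathrm i)$ and $(\mathbb C,\mathrm j)$ respectively, and let $X_0=[e_1,\dots,e_p]$.

After possibly changing the signs of $H$ and $J$, one row of Table 3 applies. Choose $c$ so that $X_0c=z_0$.

| Case | $z_0$ | $K$-basis of $W$ | $\mathbb D$-basis of $L_0$ |
|---|---|---|---|
| I, $a>b$, $p_+\ge1$ | $e_1$ | $e_1,\dots,e_a$ | $e_{m+1}+e'_m$, $\ 1\le m\le b$ |
| I, $a=b$, $p_+,p_-\ge1$ | $e_1+e'_1$ | $e_1,\dots,e_a$ | $e_m+e'_m$, $\ 1\le m\le a$ |
| II or III, $n$ odd | $e_1$ | $e_1,\dots,e_n$ | $e_{2m}+e_{2m+1}\kappa$, $\ 1\le m\le\frac{n-1}2$ |
| II or III, $n$ even, $p\ge2$ | $e_2+e_1\kappa$ | $e_2,\dots,e_n$ | $e_{2m}+e_{2m-1}\kappa$, $\ 1\le m\le\frac n2$ |

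*Table 3. Data for the obstruction.*

In each row, $L_0$ is totally isotropic and orthogonal to $z_0$. Hence $L=z_0+L_0$ lies in $Q\cup\{0\}$. Comparing coordinates and counting dimensions gives
$$W\cap L_0=0,\qquad k:=\dim Q-\dim L=\dim W-1.\tag{3}$$
Let $e$ be the first listed basis vector of $W$. A $K$-unitary matrix $R$ on $W$, extended by the identity on the other coordinates, preserves $H$. Thus $RX_0$ is feasible, and
$$RX_0c=z_0+(Re-e).\tag{4}$$

Suppose first that $k\ge1$. Let $\Sigma$ consist of the pairs $\sigma=(\ell,u)$, where $\ell$ is a $K$-line in $W$ and $u$ is a $K$-linear isometry of $\ell$. This is a sphere bundle over a projective space, and is a closed manifold of dimension $\dim W-1=k$. Put
$$R_\sigma=-(u\oplus\mathrm{id}_{\ell^\perp}),\qquad\iota(\sigma)^{(1)}=R_\sigma X_0.$$
By (3) and (4), $R_\sigma X_0c\in L$ if and only if $R_\sigma e=e$. This holds only for $\ell=eK$ and $u=-1$.

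Near that point, write $\ell=(e+w)K$ and $u(e+w)=-(e+w)\exp\theta$, where $w\perp e$ and $\theta\in K$ is purely imaginary. Then
$$R_\sigma e=-e+\frac{(e+w)(1+\exp\theta)}{1+\|w\|^2}=e+2w+e\theta+O(\|w\|^2+|\theta|^2).$$
The derivative is injective with image in $W$. By (3), the intersection is transversal, and Lemma 4.1 applies.

If $k=0$, then $W$ is a real line. Table 3 then gives $n=p\le2$, with $\mathbb D$ commutative and $\dagger=\top$. On $\mathcal M$, the function $\det X^{(1)}$ has square $1$, and the choices $R=\pm1$ show that it takes both signs. For an exact $\mathcal A$, the rational function $\det\mathcal A(X)^{(1)}$ would have square $1$ and hence be constant. By continuity, it would be constant on $\mathcal M$, a contradiction. ∎

**Theorem 4.2.** Under Assumption 1.1, with $\mathcal M\ne\emptyset$, the following are equivalent.

1. Every factor of $\mathcal M$ is unobstructed.
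2. Some rational mapping for $\mathcal M$, smooth on a dense open set, has all the equivalences of Theorem 3.2 for every $f\in C^2$ and $\beta>0$.
3. There are a rational mapping for $\mathcal M$, a number $\beta>0$ and a neighborhood $\Omega$ of a feasible point such that, for every $f=\lambda\|X-\widehat X\|^2$ with $\lambda>0$ and $\widehat X\in\mathcal F$, all local minimizers of $h$ in $\Omega$ are feasible.
4. $\mathcal M$ has an exact rational mapping.

*Proof.* Theorem 3.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Proposition 4.1 gives $3\Rightarrow4$, and Theorem 4.1 gives $4\Rightarrow1$. ∎

Table 1 follows. Its first row consists of products of type I factors with $b=0$, its second row is type IV, and the others are real factors of type I.

### 4.3. Computational complexity analysis

We now allow square roots. Consider one real factor of type I, and write $S=X^\top HX$. A mapping *uses $s$ Gram square roots* if
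$$\mathcal A(X)=\frac{P(X,w_1,\dots,w_s)}{q(X,w_1,\dots,w_s)},\qquad w_i=\sqrt{r_i(S,w_1,\dots,w_{i-1})}.$$
Here $P,q$ are polynomial and the $r_i$ are rational. At feasible points, all denominators must be nonzero and all radicands positive. For example, Gram–Schmidt uses $p$ Gram square roots.

Let $s(\mathcal M)$ be the least $s$ for which such a mapping fixes $\mathcal M$ pointwise and sends a neighborhood of $\mathcal M$ into $\mathcal M$. The mapping need not preserve the column space of $X$. We make no claim about radicands that depend on $X$ other than through $S$.

**Theorem 4.3.** Let $n\ge2p$.

1. If $a=b$ and $p_+=p_-$, then $s(\mathcal M)=p/2$.
2. If $\mathcal M=\operatorname{St}(p,n)$ and $n-p$ is even, then $\lceil p/2\rceil\le s(\mathcal M)\le\lceil3p/4\rceil$.

The proof uses three standard facts. In them, dimensions are taken over the ground field, which has characteristic zero, and $k\ge1$.

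- **(Q1)** On a smooth projective quadric of dimension $2k$ defined by a hyperbolic form, the Chow group of $k$-cycles is generated by any two $k$-planes that meet in dimension $k-1$ [12, §68].
- **(Q2)** If a smooth projective quadric of dimension $2k$ contains a closed subvariety of pure dimension $k$ and odd degree, then its form is hyperbolic [12, §72].
- **(Q3)** On a smooth projective variety over $\mathbb R$ or $\mathbb C$, rationally equivalent cycles have the same mod 2 homology class in the real or complex locus, respectively [10].

*Proof.* **Upper bounds.** An $LDL^\top$ factorization of $S$ makes the columns $H$-orthogonal by rational operations, without changing feasible points.

In case 1, pair each positive column with a negative one. One square root rescales the pair to have Gram matrix $\operatorname{diag}(t,-t)$. Multiplying it by
$$\frac1{2t}\begin{pmatrix}t+1&t-1\\t-1&t+1\end{pmatrix}$$
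gives Gram matrix $\operatorname{diag}(1,-1)$. This uses $p/2$ square roots in total.

In case 2, take four columns at a time. Two square roots make their squared lengths $t,t,t',t'$. Put $u=(t-t'+1)/2$ and $u'=u-1$. Then
$$w=\sqrt{t-u^2}=\sqrt{t'-u'^2},$$
and the radicand equals $3/4$ on $\mathcal M$. Multiply the two pairs by $\frac1t\left(\begin{smallmatrix}w&-u\\u&w\end{smallmatrix}\right)$ and $\frac1{t'}\left(\begin{smallmatrix}w&-u'\\u'&w\end{smallmatrix}\right)$. They become orthonormal, and constant rotations restore the identity on $\mathcal M$. Normalizing leftover columns separately gives $\lceil3p/4\rceil$ square roots.

**Lower bound.** Suppose that $\mathcal A$ uses $s$ Gram square roots. Let $\mathbb K=\mathbb R$ in case 1 and $\mathbb K=\mathbb C$ in case 2, and put $\langle x,y\rangle=x^\top Hy$ on $\mathbb K^n$. Write $n-p=2k$. Order the coordinates so that $H=\operatorname{diag}(J,H')$ and $J_{pp}=1$.

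*Step 1: a family of quadrics.* The form $H'$ is hyperbolic over $\mathbb K$, and $2k\ge p$. Its space therefore contains orthogonal vectors $v_j$ with $\langle v_j,v_j\rangle=-J_{jj}$. For $t\in\mathbb K^p$ near $\mathbf 1=(1,\dots,1)$, put
$$y_j=\tfrac{1+t_j}2e_j+\tfrac{1-t_j}2v_j,\qquad Q_t=\{x:\langle x,y_j\rangle=0\text{ for }j<p,\ \langle x,x\rangle=t_p\}.$$
For $x\in Q_t$, the matrix $X=[y_1,\dots,y_{p-1},x]$ has Gram matrix $\operatorname{diag}(t)J$. The $w_i$ thus become analytic germs in $t$ alone. They generate a field $\mathbb F$ of degree at most $2^s$ over $\mathbb K(t)$.

Let $\Sigma\subset Q_{\mathbf 1}$ be the real unit sphere in the positive coordinates among $p,\dots,n$. Let $L_0$ be a maximal totally isotropic subspace for $H'$. The spaces $L_\pm=\pm e_p+L_0$ lie in $Q_{\mathbf 1}$. They have dimension complementary to $\Sigma$, and $L_0$ meets the real span of $\Sigma$ only at $0$. Hence each meets $\Sigma$ once, transversally.

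Their projective closures are $k$-planes as in (Q1). By (Q1) and (Q3), the mod 2 intersection number of any $k$-cycle with $\Sigma$ equals its degree mod 2.

Choose linear maps $g_t$, continuous in $t$, with $g_{\mathbf 1}=I$ and $g_tQ_{\mathbf 1}=Q_t$. The same degree formula holds for $g_t\Sigma\subset Q_t$.

*Step 2: a map between the quadrics.* For $(x,t)$ near $\Sigma\times\{\mathbf 1\}$, the matrix $\mathcal A(X)$ has Gram matrix $J$. In case 2 this follows by analytic continuation.

For $j=1,\dots,p-1$ in turn, apply the $H$-reflection along the sum of $e_j$ and the current $j$th column. This vector is close to $2e_j$, so the reflection is defined. It sends column $j$ to $-e_j$ and fixes the earlier columns. The last column becomes a point $\alpha_t(x)\in Q_{\mathbf 1}$. The map $\alpha_t$ is rational in $x$ with coefficients in $\mathbb F$, and $\alpha_{\mathbf 1}$ is the identity near $\Sigma$.

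*Step 3: a subvariety of odd degree.* Over $\mathbb F$, take the points of $\alpha_t^{-1}(L_+)$ at which the denominators of $\alpha_t$ are nonzero and $\alpha_t$ is transversal to $L_+$. Let $Z$ be their closure in the projective closure of $Q_t$. It has pure dimension $k$.

For general $t$ near $\mathbf 1$, it specializes, with the same degree, to the variety $Z_t$ defined in the same way over $\mathbb K$. The map $\alpha_t\circ g_t$ is $C^1$-close to the identity near $\Sigma$. Hence $Z_t$ meets $g_t\Sigma$ exactly once, transversally. By Step 1, $Z$ has odd degree.

By (Q2), the form defining the projective closure of $Q_t$ is hyperbolic over $\mathbb F$. This form is Witt equivalent to $H\perp(-\operatorname{diag}(t)J)$, and so to $J\perp(-\operatorname{diag}(t)J)$. Therefore $\operatorname{diag}(t)$ is congruent to $I_p$ over $\mathbb F(\mathrm i)$.

*Step 4: the degree of the field.* We finish with the classical valuation argument for generic forms. Give $\mathbb C(t)$ the lexicographic valuation $\nu$ for which $\nu(t_1),\dots,\nu(t_p)$ is the standard basis of $\mathbb Z^p$. Extend it to $\mathbb F(\mathrm i)$. The value group $\Lambda$ satisfies $[\Lambda:\mathbb Z^p]\le2^s$.

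For a nonsingular diagonal form, the parity of the number of entries with value in a given class of $\Lambda/2\Lambda$ is a congruence invariant. Indeed, by Witt's chain equivalence it suffices to check the move $(x,y)\mapsto(x+y,xy(x+y))$. If $x,y$ lie in one class, so do the two new entries. Otherwise $\nu(x+y)=\min\{\nu(x),\nu(y)\}$, and the pair of classes is unchanged.

It follows that $\nu(t_1),\dots,\nu(t_p)$, together with $0$ if $p$ is odd, can be paired so that each pair is congruent modulo $2\Lambda$. The half-sums of the pairs lie in $\Lambda$ and have disjoint nonempty supports. They generate a subgroup of order $2^{\lceil p/2\rceil}$ in $\Lambda/\mathbb Z^p$. Hence $s\ge\lceil p/2\rceil$. ∎

## 5. Conclusion

Under the assumptions of [1], a rational mapping removes the penalty threshold on a fixed neighborhood only if it restores feasibility in one step, and Table 2 decides when such a mapping exists. On the symplectic Stiefel manifold, and on hyperbolic manifolds with $a\le b$, both the threshold and the feasibility iteration can be eliminated. On the Stiefel manifold and every other obstructed manifold, no rational mapping of any degree eliminates either. All results concern exact arithmetic, and the numerical stability of (1) is not examined here.
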